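# A Short Proof of Optimality for Recursive Designs in Last-Mile Delivery

Claude

*Autonomous unpublished manuscript*

## Abstract

A delivery company that does not know its travel costs can estimate them by running trial routes. Choosing these routes is a design problem in which each run is a Hamiltonian circuit. Rios and Xu (2024) gave a recursion that turns an optimal design for $m-1$ zones into an optimal design for $m$ zones. Their proof computes the moment matrix of the full design and then matches its entries through a case analysis. This paper replaces both computations with one identity, which rests on the fact that a finite difference lowers the degree of a polynomial. The proof needs no base case and evaluates no entry of a moment matrix. It also applies to moments of every order.

## 1 Introduction

Route planning for last-mile delivery depends on travel costs that are often poorly known, especially when a new technology such as drone delivery is involved. Rios and Xu (2024) proposed learning these costs by regressing the total cost of a route on the edges that it uses. With $m$ zones there are $(m-1)!/2$ routes, so it is natural to look for a fraction that gives as much information per run as the whole set. Their main construction, justified by their Theorem 3, builds such fractions one zone at a time.

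The problem is closely related to order-of-addition experiments. Voelkel (2017) defined orthogonal arrays for these experiments by comparison with the full design. Peng et al. (2019) proved that the full design is optimal by averaging over relabelings, in the tradition of Kiefer (1975), and noted that strict concavity determines the optimal moment matrix. They also enlarged designs for the pairwise-order model by inserting a new component in every position. Zhao et al. (2021) studied recursive constructions for that model. Zheng and Rios (2024) treated a model based on directed adjacencies and found its full moment matrix by counting.

For Hamiltonian circuits, the only earlier proof of the recursion known to us is that of Rios and Xu (2024). It first finds a closed form for the full moment matrix through three counting arguments. It then checks a base case and counts edges and pairs of edges in the enlarged design. The cases depend on whether the edges meet and whether they contain the new vertex.

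In this paper, we show that none of these counts is needed. The moments of the output depend only on the moments of the input, and the recursion takes the full design to the full design. Therefore, an input with the moments of the full design gives an output with the moments of the full design.

The ingredients are familiar in other settings. Growing a uniform cycle by random insertion is classical; see, for example, Sattolo (1986). Jumps of fixed size with linear rates are known to preserve polynomial degree, as in urn models and the polynomial processes of Cuchiero et al. (2012). The contribution here is to recognize the design recursion as a step of this kind. No result from these papers is assumed in the proofs.

## 2 Problem Formulation

For $m\ge 3$, let $\mathcal A_m$ be the set of Hamiltonian circuits in the complete graph on $m$ vertices. A circuit is identified with its set of edges, so rotations and reversals of a route give the same circuit. For each edge $e$, let $x_e(\mathbf a)=1$ if $e\in\mathbf a$, and $x_e(\mathbf a)=0$ otherwise. These indicators form a vector $x(\mathbf a)$, and the observed cost of a route is modeled as
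$$y(\mathbf a)=x(\mathbf a)^T\beta+\epsilon(\mathbf a).$$

A design $D$ is a list of $n\ge1$ circuits. The full design $F_m$ lists every member of $\mathcal A_m$ once. The average of a function $q$ over $D$, and the moment matrix of $D$, are
$$E_D[q]=\frac1n\sum_{\mathbf a\in D}q(x(\mathbf a)),\qquad M(D)=\frac1n\sum_{\mathbf a\in D}x(\mathbf a)x(\mathbf a)^T.$$

A criterion $\phi$ assigns a value in $[-\infty,\infty)$ to each nonnegative definite matrix of order $\binom m2$. A design is **$\phi$-optimal** if it maximizes $\phi(M(D))$ over designs of all sizes.

Each relabeling $\pi$ of the vertices permutes the edges, so $x(\pi\mathbf a)=P_\pi x(\mathbf a)$ for a permutation matrix $P_\pi$. The criterion is **permutation invariant** if $\phi(P_\pi MP_\pi^T)=\phi(M)$ for all $\pi$ and $M$. This includes every criterion that is invariant under all permutation matrices.

The leading example is Bayesian $D$-optimality with equal prior variances, which maximizes
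$$\phi_r(M)=\log|M+rI|,\qquad r>0. \tag{1}$$
This criterion is invariant under all permutation matrices. It is also strictly concave: with $A=M+rI$, its second derivative in a symmetric direction $H\neq0$ is $-\operatorname{tr}[(A^{-1/2}HA^{-1/2})^2]<0$.

## 3 Proposed Methods

The recursion of Rios and Xu (2024) is restated in Algorithm 1.

> **Algorithm 1: Add One Delivery Zone**
>
> **Input:** A design $D$ on $m-1\ge3$ vertices, with each circuit written as a row.
>
> 1. Increase every label by one, so that the old vertices are $2,\dots,m$.
> 2. Replace each row by its $m-1$ cyclic shifts.
> 3. Put the new vertex $1$ at the front of every row.
>
> **Return** the resulting design $D^+$.

For example, the row $(1,2,3)$ produces $(1,2,3,4)$, $(1,4,2,3)$ and $(1,3,4,2)$. Each shift opens the old circuit at a different edge, and the new vertex closes the gap.

### 3.1 Preservation of Moments

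Say that a design $D$ on $m$ vertices has **strength $t$** if $E_D[q]=E_{F_m}[q]$ for every polynomial $q$ of degree at most $t$ in the edge indicators. The entries of $M(D)$ are the averages of the products $x_ex_f$, and $x_e=x_e^2$ on every circuit. Hence
$$D\text{ has strength }2\iff M(D)=M(F_m). \tag{2}$$

**Theorem 1.** *Let $m\ge4$ and $t\ge1$. If a design $D$ on $m-1$ vertices has strength $t$, then $D^+$ has strength $t$.*

Theorem 1 takes the place of all the counting in the original proof. Only $t=2$ is needed below, but the argument is the same for every $t$.

### 3.2 Preservation of Optimality

**Theorem 2** (Rios and Xu, 2024, Theorem 3). *Let $m\ge4$, and let $D$ be a design on $m-1$ vertices. Assume any one of the following.*

*(a) $D$ is optimal for every concave, permutation invariant criterion.*

*(b) $D$ is optimal for one real-valued, strictly concave, permutation invariant criterion, such as the Bayesian $D$-criterion (1).*

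*(c) $M(D)=M(F_{m-1})$.*

*Then $M(D^+)=M(F_m)$, and $D^+$ is $\phi$-optimal for every concave, permutation invariant criterion $\phi$.*

Rios and Xu state the hypothesis as "$\phi$-optimal," and their induction step takes this to mean (c). Theorem 2 covers that meaning, optimality for the whole class of criteria, and Bayesian $D$-optimality alone. Section 4.2 shows that the statement would be false if it were read as concerning a single arbitrary concave criterion. Proofs of the numbered results are in the Appendix.

## 4 Results

This section applies Theorem 2 to half fractions and examines its hypothesis. Nothing here is used to prove Theorems 1 and 2.

### 4.1 Optimal Half Fractions

Rios and Xu (2024) start the recursion from the six circuits
$$12435,\quad 12354,\quad 12543,\quad 15234,\quad 13245,\quad 13524. \tag{3}$$
Every row in (3) is an odd permutation. This observation makes it possible to verify the starting design without a computer search.

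**Corollary 3.** *For every $m\ge5$, applying Algorithm 1 to (3) a total of $m-5$ times gives $(m-1)!/4$ distinct circuits. This half fraction is optimal for every concave, permutation invariant criterion.*

### 4.2 Necessity of the Hypothesis

Let $e$ and $f$ be edges between old vertices, possibly equal. A circuit containing both keeps them unless the new vertex is inserted into one of them. Thus
$$M(D^+)_{ef}=\Big(1-\frac{|\{e,f\}|}{m-1}\Big)M(D)_{ef}. \tag{4}$$
The factor is positive for $m\ge4$, so $M(D^+)$ determines $M(D)$. Since $M(F_{m-1}^+)=M(F_m)$, the conclusion of Theorem 2 implies (c). Its hypothesis is therefore necessary as well as sufficient.

Optimality for one arbitrary criterion need not be preserved, even for that same criterion. Consider
$$\phi(M)=\min\{1/2,\ \min_e M_{ee}\},$$
which is concave and permutation invariant in every dimension. The design $D=\{1234,1243\}$ uses every edge at least once in two runs, so it attains the largest possible value, $1/2$. By (4), $\phi(M(D^+))\le3/8$. However, every edge has frequency $1/2$ in $F_5$, so $D^+$ is not $\phi$-optimal.

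## 5 Conclusion

The optimality of the recursive designs of Rios and Xu (2024) comes from two properties of vertex insertion. It takes the full design to the full design, and averaging over the point of insertion does not increase the degree of a polynomial. The values of the moments play no role.

The same argument applies to the models with edge interactions that Rios and Xu suggested for future work. If the regressors have degree at most $s$, then a design of strength $2s$ has the moment matrix of the full design, and Theorem 1 carries this property to every larger $m$. The recursion does not reduce the fraction of circuits used, so smaller optimal fractions require better starting designs or a different construction.

## A Appendix - Proofs

The following lemma is the standard averaging argument, as in Peng et al. (2019) and Corollary 1 of Rios and Xu (2024). It is proved here to keep the paper self-contained.

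**Lemma 4.** *Let $\phi$ be concave and permutation invariant. Then $\phi(M(F_m))\ge\phi(M(D))$ for every design $D$ on $m$ vertices. If $\phi$ is real-valued and strictly concave, equality forces $M(D)=M(F_m)$.*

*Proof.* A uniformly random relabeling of any fixed circuit is uniform on $\mathcal A_m$. Hence
$$M(F_m)=\frac1{m!}\sum_\pi P_\pi M(D)P_\pi^T.$$
Each matrix $P_\pi M(D)P_\pi^T$ has criterion value $\phi(M(D))$, so concavity gives the inequality. Under strict concavity, equality requires all these matrices to coincide, and one of them is $M(D)$. ∎

**Proof of Theorem 1.**

Label the old vertices $2,\dots,m$, as in Step 1 of Algorithm 1. For an edge $e=\{j,k\}$ of an old circuit $\mathbf a$, let $\mathbf a^e$ be the circuit obtained by replacing $e$ with $\{1,j\}$ and $\{1,k\}$. Algorithm 1 replaces $\mathbf a$ by the $m-1$ circuits $\mathbf a^e$, $e\in\mathbf a$. Every circuit on $m\ge4$ vertices arises from exactly one pair $(\mathbf a,e)$, found by deleting vertex $1$ and joining its two neighbors. Therefore
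$$F_{m-1}^+=F_m. \tag{5}$$

Extend vectors indexed by the old edges with zeros on the edges at vertex $1$. Then $x(\mathbf a^e)=x(\mathbf a)+d_e$, where $d_e$ has entry $-1$ at $e$, entry $1$ at $\{1,j\}$ and $\{1,k\}$, and zeros elsewhere. The vector $d_e$ does not depend on $\mathbf a$.

Let $q$ be a polynomial of degree at most $t$. Since $\mathbf a$ has $m-1$ edges, writing $x=x(\mathbf a)$ gives
$$\frac1{m-1}\sum_{e\in\mathbf a}q(x(\mathbf a^e))=q(x)+\frac1{m-1}\sum_e x_e\big[q(x+d_e)-q(x)\big], \tag{6}$$
where the last sum runs over all pairs $e$ of old vertices.

The right side of (6) is a polynomial $\tilde q(x)$ whose coefficients do not depend on $\mathbf a$. The terms of degree $t$ cancel in each bracket, so $\tilde q$ has degree at most $t$. Averaging (6) over $D$ and over $F_{m-1}$, and using the strength of $D$ together with (5), gives
$$E_{D^+}[q]=E_D[\tilde q]=E_{F_{m-1}}[\tilde q]=E_{F_m}[q].$$
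Thus $D^+$ has strength $t$. ∎

**Proof of Theorem 2.**

Condition (a) implies (b) by taking the criterion (1), and (b) implies (c) by Lemma 4. Under (c), the equivalence (2) and Theorem 1 with $t=2$ give $M(D^+)=M(F_m)$. By Lemma 4, $D^+$ is then optimal for every concave, permutation invariant criterion. ∎

**Proof of Corollary 3.**

Rotating or reversing a row of five symbols is an even permutation, so each of the twelve circuits in $\mathcal A_5$ has a well-defined parity. Transposing two labels reverses this parity. There are therefore six odd circuits, and (3) lists them.

For any edges $e$ and $f$, some transposition of labels preserves the set $\{e,f\}$. If the edges are equal or disjoint, exchange the ends of $e$. Otherwise, exchange their two unshared ends. This transposition matches the odd circuits containing both edges with the even circuits containing both. Hence (3) has moment matrix $M(F_5)$.

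Repeated use of Theorem 2(c) now gives optimality for every $m\ge5$. By (5), Algorithm 1 keeps the circuits distinct, and their number is $6\prod_{k=5}^{m-1}k=(m-1)!/4$. ∎
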